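# Beyond the Gaussian: Sharp and Dimension-Free Worst-Case Bias for Nonlinear Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** LeJEPA justifies its isotropic Gaussian target through the bias of k-NN and kernel probes. For tasks on $\mathbb R^K$ with gradient at most $L$ and Laplacian at most $B$, its main theorem bounds the normalized worst-case integrated squared bias by $2B^2+8L^2J(p)$, where $J$ is the Fisher information of the embedding density. The Gaussian minimizes this bound, with value $2B^2+8KL^2$. We study the worst-case bias itself. First, we find for every density the best bound of the form $B^2+\Phi(p)L^2$. Second, we identify the unique minimizer of $\Phi$ in every dimension. It is Gaussian only for $K\le2$, and otherwise has a non-Gaussian core joined to a Gaussian tail. This law (i) has worst-case bias below $B^2+\frac{16}{3}L^2$ in all dimensions, (ii) is always within a factor $4/3$ of minimax, and (iii) is asymptotically minimax as $K\to\infty$ once $B/L$ exceeds an absolute constant. By contrast, the Gaussian's worst-case bias has order $B^2\log K$.

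| Normalized worst-case bias | Value |
|---|---|
| LeJEPA's guarantee for the Gaussian | $\le 2B^2+8KL^2$ |
| Gaussian, fixed $L,B>0$ and $K\to\infty$ | $\Theta(B^2\log K)$ |
| The law $p_K^\star$ of this paper | $<B^2+\frac{16}{3}L^2$ |
| Every admissible density | $\ge B^2+4L^2$ |

*Table 1: Overview, for total variance $K$.*

## 1 Introduction

A self-supervised encoder is trained before its downstream tasks are known. This raises a design question: *which embedding distribution protects a probe best against an unfavorable task?* Balestriero and LeCun (2025, Theorem 1) propose the isotropic Gaussian, and their regularizer SIGReg is built to enforce it.

Their worst-case argument bounds the bias by a function of the Fisher information and then minimizes the bound. It leaves open how large the worst-case bias really is, and whether the Gaussian minimizes it. We address both questions, keeping their task class and their variance constraint.

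**Contribution 1: We prove a sharp bias bound.** An exact identity replaces the Fisher information by a functional $\Phi$, which is the best possible coefficient of $L^2$ for every density (Section 3).

**Contribution 2: We find the optimal law in every dimension.** The minimizer of $\Phi$ is explicit and unique, and its value increases from $4$ in dimensions one and two to the limit $16/3$ (Section 4.1).

**Contribution 3: We prove matching minimax lower bounds.** The constant is sharp for each $K$ as $B\to\infty$. It is also sharp as $K\to\infty$ for each $B/L$ above an absolute constant (Section 4.2).

**Contribution 4: We determine the order of the Gaussian's bias.** The Gaussian is exactly minimax for $K\le2$, and it loses a factor of order $\log K$ in high dimension (Section 5).

## 2 Background and Notations

We fix the setting in Section 2.1 and recall the existing guarantee in Section 2.2.

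### 2.1 Notations and Definitions

**Embeddings.** A probability density $p$ on $\mathbb R^K$ is *admissible* if $p\in W^{2,1}_{\rm loc}$ and $\sqrt p\in H^1$. This includes every $C^2$ density with finite Fisher information. We write
$$\mathcal I(p)=\int\frac{\nabla p\nabla p^\top}{p},\qquad J(p)=\operatorname{tr}\mathcal I(p),$$
with $0/0=0$. Let $\mathcal P_K$ be the set of admissible densities with $\operatorname{tr}\operatorname{Cov}(p)\le K$. Let $\gamma_s$ be the density of $\mathcal N(0,sI)$, and $\gamma=\gamma_1$.

**Tasks.** For $L>0$ and $B\ge0$, LeJEPA's task class is
$$\mathcal M(L,B)=\{m\in C^2(\mathbb R^K):\ |\nabla m|\le L,\ |\Delta m|\le B\}.$$

**Probes.** Let $U$ have a radial density, the kernel, supported in the unit ball and positive near $0$. Write $\mathbb E UU^\top=\mu_2I$. The population Nadaraya–Watson predictor and its integrated squared bias are
$$m_h(x)=\frac{\mathbb E[(mp)(x+hU)]}{\mathbb E[p(x+hU)]},\qquad \mathrm{ISB}_h(p,m)=\int(m_h-m)^2p .$$
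Radius-based k-NN is the case where $U$ is uniform on the ball, with $\mu_2=1/(K+2)$. The classical leading coefficient of the bias, and its worst case, are
$$Q(p,m)=\int(\Delta m+2\nabla m\cdot\nabla\log p)^2p,\qquad \mathcal R_{L,B}(p)=\sup_{m\in\mathcal M(L,B)}Q(p,m).$$
Neither depends on the kernel.

**Radial variables.** Throughout, $y=|x|^2/2$ and $n=K/2-1$. Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We use the cutoffs $\chi_j=\chi(y/j)(1-\chi(jy))$.

### 2.2 The Need for a Sharp Criterion

LeJEPA applies $(a+b)^2\le2a^2+2b^2$ and Cauchy–Schwarz to obtain
$$\mathcal R_{L,B}(p)\le 2B^2+8L^2J(p).$$
On $\mathcal P_K$ we have $J\ge K$, so this guarantee grows at least linearly with the dimension. The Cauchy–Schwarz step lets $\nabla m$ align with the score everywhere. For the Gaussian, the task that does so at full slope is $L|x|$, whose Laplacian is typically of order $L\sqrt K$. A sharp criterion must therefore use the two constraints together.

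## 3 A Matrix Field Governs the Worst-Case Bias

We first compute the cross term in $Q$ exactly (Section 3.1), and then maximize over tasks (Section 3.2).

### 3.1 The Cross Term Depends Only on the Gradient

**Definition 1 (Bias matrix).** For admissible $p$, set
$$W_p=4\,\frac{\nabla p\nabla p^\top}{p}-4\nabla^2p+2\Delta p\,I,\qquad \Phi(p)=\int\big(\lambda_{\max}W_p(x)\big)_+\,dx\in[0,\infty].$$

**Lemma 1 (Bias identity).** For admissible $p$, uniformly over $m\in\mathcal M(L,B)$,
$$Q(p,m)=\int(\Delta m)^2p+\lim_{j\to\infty}\int\chi_j\,\nabla m^\top W_p\nabla m .$$
(Proof in Appendix B.1.)

### 3.2 The Sharp Bound

**Theorem 1 (Sharp worst-case bias).** Let $p$ be admissible.

(a) As $h\to0$,
$$\sup_{m\in\mathcal M(L,B)}\mathrm{ISB}_h(p,m)=\Big(\frac{h^2\mu_2}{2}\Big)^2\mathcal R_{L,B}(p)+o(h^4).$$

(b) For all $L$ and $B$,
$$B^2+4L^2\lambda_{\max}\mathcal I(p)\ \le\ \mathcal R_{L,B}(p)\ \le\ B^2+L^2\Phi(p).$$

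(c) As $B\to\infty$, $\mathcal R_{L,B}(p)-B^2$ increases to $L^2\Phi(p)$.

(Proof in Appendix B.3.)

Thus $\Phi(p)$ is the smallest $c$ such that $\mathcal R_{L,B}(p)\le B^2+cL^2$ for all $L,B$. For the Gaussian,
$$W_\gamma=2\big(|x|^2-K+2\big)\gamma\, I,\qquad \Phi(\gamma)\le4+\mathbb E_\gamma\big||x|^2-K\big|\le4+\sqrt{2K}. \tag{1}$$
When $K\ge3$, this matrix is negative on the ball $|x|^2<K-2$. A task can then *increase* its bias by having a small gradient on that ball. This is why the answer changes in dimension three.

## 4 The Optimal Law Is Gaussian Only in Dimensions One and Two

### 4.1 An Explicit and Unique Minimizer

**Definition 2 (The law $p_K^\star$).** For $K\le2$, set $p_K^\star=\gamma$ and $c_K=4$. For $K\ge3$, set
$$w(y)=\begin{cases}1,&0\le y\le n,\\ (y/n)^ne^{n-y},&y>n,\end{cases}\qquad M_j=\int_0^\infty y^jw(y)\,dy,$$
$$\theta=\frac{n^2}{2M_1},\qquad \sigma^2=1-\frac{n\theta}{3(n+2)},\qquad c_K=4(1+\theta)\sigma^2 .$$
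Let $X$ have density proportional to $f_\star(|x|^2/2)$, where $f_\star(y)=\int_y^\infty r^{-n}w(r)\,dr$. Then $p_K^\star$ is the density of $X/\sigma$.

The density of $X$ is proportional to $\gamma$ outside the ball $|x|^2\le K-2$. Inside, it is an affine function of $|x|^{4-K}$, or of $\log|x|$ when $K=4$.

**Theorem 2 (Optimal embedding law).** In every dimension, $p_K^\star$ has identity covariance and is, up to translation, the unique minimizer of $\Phi$ on $\mathcal P_K$. The minimum is $c_K$. For $K\ge3$ we have $4<c_K<16/3$, and $c_K\to16/3$. For all $L$ and $B$,
$$B^2+4L^2\ \le\ \inf_{p\in\mathcal P_K}\mathcal R_{L,B}(p)\ \le\ \mathcal R_{L,B}(p^\star_K)\ \le\ B^2+c_KL^2 .$$
For $K\le2$, the Gaussian is the unique minimizer of $\mathcal R_{L,B}$ up to translation. (Proof in Appendix B.5.)

For example, $c_4=1568/363\approx4.32$, while $\Phi(\gamma)=12/e\approx4.41$ and LeJEPA's coefficient is $32$. By Theorem 1(c) and uniqueness, **in every dimension $K\ge3$ the Gaussian fails to be minimax once $B/L$ is large enough.**

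### 4.2 The Constant Is Minimax

**Theorem 3 (Minimax constants).**

(a) For fixed $K$ and $L$,
$$\lim_{B\to\infty}\Big(\inf_{p\in\mathcal P_K}\mathcal R_{L,B}(p)-B^2\Big)=c_KL^2 .$$

(b) There is an absolute constant $c_0$ such that, for fixed $B\ge c_0L$,
$$\lim_{K\to\infty}\ \inf_{p\in\mathcal P_K}\mathcal R_{L,B}(p)=B^2+\tfrac{16}{3}L^2 .$$

The law $p_K^\star$ attains both limits. (Proof in Appendix B.6.)

### 4.3 Geometric and Practical Insights

**Shape.** To sample $X$, draw $Y$ with density $yw(y)/M_1$ and then a uniform point in the ball of radius $\sqrt{2Y}$. As $K\to\infty$, $Y/n$ tends to the law with density $2s$ on $[0,1]$, and $\sigma^2\to2/3$. So for $Z\sim p_K^\star$, the variable $|Z|^2/K$ has limiting density $8t/9$ on $[0,3/2]$. The optimal embeddings spread over many radii, whereas Gaussian embeddings concentrate on a thin shell.

**Smoothness.** For $K\ge4$, $p_K^\star$ is unbounded at the origin. Adding independent $\mathcal N(0,\varepsilon I)$ noise and restoring unit covariance gives a positive Schwartz density. By Lemma 2 in Appendix A, it has $\Phi\le(1+\varepsilon)c_K$. The constants are therefore unchanged under LeJEPA's smoothness assumptions.

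**Average case.** Let $m\in\mathcal M(L,B)$ be random with $\mathbb E\nabla m\nabla m^\top=\tau^2I$ at every point, as in LeJEPA's k-NN statement. Since $\int\chi_j\Delta p\to0$, Lemma 1 gives
$$\mathbb E\,Q(p,m)=\int\mathbb E[(\Delta m)^2]\,p+4\tau^2J(p).$$
If $\mathbb E[(\Delta m(x))^2]$ is constant in $x$, the Gaussian is indeed optimal on average. Theorem 1(b) gives $J(p_K^\star)\le Kc_K/4<4K/3$, so $p_K^\star$ is within a factor $4/3$ of that optimum too.

## 5 Thin Shells Have Unbounded Worst-Case Bias

### 5.1 The Gaussian and the Sphere

**Theorem 4 (Logarithmic price of the Gaussian).** There is an absolute constant $c>0$ such that, for $L,B>0$,
$$cB^2\log K\ \le\ \mathcal R_{L,B}(\gamma)\ \le\ \big(2L+5B+B\sqrt{5\log K}\big)^2 .$$
The upper bound holds for all $K$. The lower bound holds for $K\ge K_0(B/L)$. (Proof in Appendix B.7.)

The upper bound improves LeJEPA's guarantee for its own target from order $K$ to order $\log K$. The lower bound shows that $\mathcal R_{L,B}(\gamma)/\mathcal R_{L,B}(p_K^\star)\to\infty$ for every fixed $L,B>0$. On this task class, a shell of zero thickness does worse still.

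**Proposition 1 (The sphere).** Let $K\ge2$ and $L,B>0$, and let the embeddings be uniform on a sphere in $\mathbb R^K$. For radius-based k-NN, $h^{-4}\sup_{m\in\mathcal M(L,B)}\mathrm{ISB}_h\to\infty$ as $h\to0$. (Proof in Appendix B.8.)

### 5.2 Relation to Prior Work

The problem and the task class come from Balestriero and LeCun (2025). The closest later work is SPHERE-JEPA (Nicollier et al., 2026). It shows that the uniform law minimizes worst-case k-NN bias on a fixed compact manifold, and that its criterion diverges for positive smooth Euclidean densities. Its tasks have intrinsic Laplacian bounded in $L^2$ and derivative bounds that tend to infinity. Our tasks have fixed ambient bounds, so the two sets of conclusions are compatible. Bai et al. (2026) minimize a weighted Fisher information and obtain correlated Gaussian targets. Das and Chaudhari (2026) question the Gaussian target because it conflicts with view alignment.

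The bias expansion is classical (see Fan, 1992), and Tosatto et al. (2020) give pointwise bounds under Lipschitz assumptions. That the Gaussian minimizes Fisher information is also classical (see Başar, 1977).

Several proof ideas are borrowed. Lemma 1 uses the divergence identity behind the Rellich–Pohozaev formula. Lemma 2 uses standard oscillation arguments from the calculus of variations. Certifying a piecewise extremal density by convexity follows the pattern of Huber (1964). Treating $|x|^2/K$ as a time variable appears in Perelman (2002) and Davey (2018). Our lacunary sums adapt the usual counterexamples to endpoint regularity estimates, and the upper bound in Theorem 4 is an almost-orthogonality argument.

## 6 Conclusion

For LeJEPA's task class, the sharp worst-case bound is minimized by an explicit law whose bias is bounded independently of the dimension. The Gaussian coincides with this law for $K\le2$ and falls behind it by a logarithmic factor in high dimension.

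Like the theorem they improve, these results concern bias with $h\to0$ taken first. They make no claim about probe variance or the accuracy of trained encoders. For fixed $K\ge3$ and $0<B<\infty$, the exact minimax value remains open within the bracket of Theorem 2.

# Appendix

## A Additional Details on Lower Bounds

Define
$$S(p,m)=Q(p,m)-\int(\Delta m)^2p=4\int\Delta m\,\nabla m\cdot\nabla p+4\int\frac{(\nabla m\cdot\nabla p)^2}{p}.$$
For admissible $p$, we have $\nabla p=2\sqrt p\,\nabla\sqrt p\in L^1$. Hence $S(p,\cdot)$ is continuous along sequences whose gradients converge boundedly and pointwise and whose Laplacians converge weak-* in $L^\infty$. Note also that multiplying the embeddings by $s>0$ divides $\Phi$ by $s^2$.

The first tool produces unfavorable tasks.

**Lemma 2 (Oscillation and smoothing).** For admissible $p$:

(a) $\mathcal R_{L,B}(p)=B^2+\sup_{m\in\mathcal M(L,B)}S(p,m)$.

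(b) $\Phi(p)=\sup\{S(p,m):m\in C_c^\infty,\ |\nabla m|\le1\}$.

(c) $S(p*\gamma_\varepsilon,m)\le\sup_zS(p,m(\cdot+z))$ for $m\in\mathcal M(L,B)$.

(Proof in Appendix B.2.)

The second tool gives lower bounds for all densities at once. Let $K\ge3$, and let $g,\alpha,\kappa$ be functions of $y$ satisfying, for some constant $C$,
$$0\le\alpha\le g\le C\min(1,y),\qquad |\kappa|\le C(1+1/y).$$
With $e=x/|x|$, set
$$G=\alpha\, ee^\top+\frac{g-\alpha}{K-1}(I-ee^\top),$$
$$\mathcal D\phi=g\,(y\phi''+n\phi')-2\alpha y\,(\phi''+2\kappa\phi'+\kappa^2\phi).$$
The matrix $G$ is positive semidefinite and has trace $g$.

**Lemma 3 (Radial certificate).** Suppose that $|V(y)|\le C(1+y)$ and that
$$\int_0^\infty(\mathcal D\phi)\,y^ndy=\int_0^\infty V\phi\,y^ndy \tag{2}$$
for all $\phi\in W^{2,1}$ with compact support in $(0,\infty)$. Then every admissible $p$ with finite second moment satisfies
$$\lim_{j\to\infty}\frac14\int\chi_j\operatorname{tr}(GW_p)=\int Vp+\int\frac{(\nabla p+\kappa px)^\top G(\nabla p+\kappa px)}{p}. \tag{3}$$
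(Proof in Appendix B.4.)

## B Proofs

### B.1 Proof of Lemma 1

The bounded $C^1$ matrix field $T=\nabla m\nabla m^\top-\frac12|\nabla m|^2I$ has divergence $\Delta m\,\nabla m$. With $\eta_j=\chi(y/j)$, integration by parts gives
$$\int\eta_j\,\Delta m\,\nabla m\cdot\nabla p=-\int\eta_j\operatorname{tr}(T\nabla^2p)-\int\nabla\eta_j^\top T\nabla p .$$
The last term is $O(L^2j^{-1/2}\|\nabla p\|_1)$. Multiply by $4$ and add $4\int\eta_j(\nabla m\cdot\nabla p)^2/p$. This shows that $\int\eta_j\nabla m^\top W_p\nabla m\to S(p,m)$ uniformly in $m$. Replacing $\eta_j$ by $\chi_j$ costs at most $L^2\int_{y\le2/j}\|W_p\|$, which tends to $0$ because $W_p\in L^1_{\rm loc}$. ∎

### B.2 Proof of Lemma 2

(a) The inequality "$\le$" is immediate. For the converse, fix $m$. By mollifying and multiplying by a constant slightly below $1$, we may assume that $m$ is smooth and $\sup|\nabla m|<L$. Fix $\eta\in C_c^\infty$ with $0\le\eta\le1$.

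There are smooth functions $\beta_j$ with $|\beta_j|\le B$ such that, on $\operatorname{supp}\eta$, $\beta_j\to\Delta m$ weak-* and $\beta_j^2\to B^2$ in measure. To build them, split each cube of a fine grid into two slabs with values $\pm B$, in proportions that reproduce the mean of $\Delta m$ on the cube. Then mollify at a much finer scale.

Let $v_j$ be the Newtonian potential solving $\Delta v_j=\eta(\beta_j-\Delta m)$. The translates of the gradient of the fundamental solution form a relatively compact subset of $L^1(\operatorname{supp}\eta)$. Hence $\nabla v_j\to0$ uniformly on $\mathbb R^K$. Also $\Delta(m+v_j)=(1-\eta)\Delta m+\eta\beta_j$. So $m+v_j\in\mathcal M(L,B)$ for large $j$, and
$$\liminf_jQ(p,m+v_j)\ge B^2\int_{\{\eta=1\}}p+S(p,m).$$
Now let $\{\eta=1\}$ exhaust $\mathbb R^K$.

(b) Lemma 1 gives $S\le\Phi$. The dyadic averages of $W_p$ converge in $L^1_{\rm loc}$, and $(\lambda_{\max})_+$ is Lipschitz. So $\Phi(p)$ is the supremum of the finite sums $\sum_i\int_{C_i}e_i^\top W_pe_i$, over disjoint open cubes $C_i$ and unit vectors $e_i$.

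Take cutoffs $0\le\eta_i\le1$ in $C_c^\infty(C_i)$. Take a smooth periodic $\tau$ with $|\tau'|<1$, and let $\omega$ be the mean of $\tau'^2$. The functions
$$m_k=k^{-1}\sum_i\eta_i(x)\,\tau(k\,e_i\cdot x)$$
are $1$-Lipschitz for large $k$. By Lemma 1, $S(p,m_k)\to\omega\sum_i\int\eta_i^2e_i^\top W_pe_i$. Let $\omega\to1$ and $\eta_i\to\mathbf 1_{C_i}$.

(c) The first term of $S$ is linear in $p$. The second is convex in $p$, because $(u,v)\mapsto u^2/v$ is convex. Apply Jensen's inequality to the translates of $p$. ∎

### B.3 Proof of Theorem 1

The upper bound in (b) follows from Lemma 1. The lower bound is Lemma 2(a) applied to linear tasks. Part (c) follows from Lemma 2(a,b), since every $C_c^\infty$ function has bounded Laplacian.

For (a), take a sequence $h\to0$ and tasks $m=m^{(h)}\in\mathcal M(L,B)$, normalized by $m(0)=0$. By interior $C^{1,1/2}$ estimates for the Poisson equation, along a subsequence $m\to m^0$ in $C^1_{\rm loc}$ and $\Delta m\to\Delta m^0$ weak-*. Put $\psi=\sqrt p$ and
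$$b_h=\frac{2(\mathbb E\,m(x+hU)-m(x))}{h^2\mu_2},\qquad F=\frac{m(x+hU)-\mathbb E\,m(x+hU)}{h},$$
$$\delta=\frac{\psi(x+hU)-\psi(x)}{h},\qquad D=(\mathbb E\delta^2)^{1/2}.$$
Since $\mathbb EF=0$, we have $(m_h-m)\psi=h^2(\tfrac12\mu_2b_h\psi+T_h)$, where
$$T_h=\frac{\psi\,\mathbb E[F(\psi+h\delta)^2]}{h\,\mathbb E(\psi+h\delta)^2}=\frac{\psi\,(2\psi\,\mathbb E[F\delta]+h\,\mathbb E[F\delta^2])}{\mathbb E(\psi+h\delta)^2},$$
and $T_h=0$ where $\psi=0$.

The functions $B|x|^2/(2K)\pm m$ are subharmonic and $U$ is radial, so $|b_h|\le B$. Testing against $C_c^\infty$ functions shows that $b_h\to\Delta m^0$ weak-*.

Next, $|F|\le2L$. Where $hD>\psi/2$, the first formula gives $|T_h|\le2L\psi/h\le4LD$. Elsewhere $\mathbb E(\psi+h\delta)^2\ge\psi^2/4$, and the second formula gives $|T_h|\le20LD$.

Since $\psi\in H^1$, we have $\delta\to U\cdot\nabla\psi$ in $L^2(dx\otimes\mathbb P)$. In particular $D$ converges in $L^2(dx)$. Moreover $F\to U\cdot\nabla m^0$ locally uniformly. Along a further subsequence, $T_h\to2\mu_2\nabla m^0\cdot\nabla\psi$ almost everywhere, and therefore in $L^2$ by the domination just proved. Expanding the square,
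$$\Big(\frac{h^2\mu_2}{2}\Big)^{-2}\mathrm{ISB}_h(p,m)=\int b_h^2\,p+S(p,m^0)+o(1).$$
Mollifications of $m^0$ lie in $\mathcal M(L,B)$. By Lemma 2(a), the right side is therefore at most $\mathcal R_{L,B}(p)+o(1)$. For a fixed task, $b_h\to\Delta m$ pointwise and the right side tends to $Q(p,m)$. These two facts prove (a). ∎

### B.4 Proof of Lemma 3

Completing the square gives
$$\tfrac14\operatorname{tr}(GW_p)=\frac{(\nabla p+\kappa px)^\top G(\nabla p+\kappa px)}{p}+\Big[\tfrac g2\Delta p-\operatorname{tr}(G\nabla^2p)-2\kappa\alpha\,x\cdot\nabla p-2\kappa^2\alpha yp\Big].$$
Let $f(y)$ be the spherical mean of $p$, so $f\in W^{2,1}_{\rm loc}(0,\infty)$. The bracket is linear in $p$ and commutes with rotations. Its spherical mean is thus its value on the radial function $f$, which is $\mathcal Df$.

Lebesgue measure corresponds to a constant multiple of $y^ndy$. We apply (2) to $\chi_jf$ and use
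$$\mathcal D(\chi_jf)-\chi_j\mathcal Df=(g-2\alpha)y(2\chi_j'f'+\chi_j''f)+(ng-4\alpha\kappa y)\chi_j'f .$$
Since $|\chi_j'|\le C/y$ and $|\chi_j''|\le C/y^2$, this difference is bounded by $C(f+\sqrt y\,|f'|)$. That function is integrable against $y^ndy$, because $p,\nabla p\in L^1$. The difference also vanishes on $[2/j,j]$, so its integral tends to $0$. Dominated convergence for $V$ and monotone convergence for the square give (3). ∎

### B.5 Proof of Theorem 2

By translation invariance, we take all densities centered. For $p\in\mathcal P_K$, Cauchy–Schwarz gives $K=-\int x\cdot\nabla p\le\sqrt{KJ(p)}$, with equality only for $p=\gamma$. Hence $\lambda_{\max}\mathcal I(p)\ge1$, with equality only for $\gamma$. Theorem 1(b) now gives $\mathcal R_{L,B}(p)\ge B^2+4L^2$ and $\Phi(p)\ge4$, both strict unless $p=\gamma$.

If $K\le2$, (1) shows that $W_\gamma\succeq0$ and $\Phi(\gamma)=4$. This settles that case. From now on $K\ge3$, so $n>0$.

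**Step 1: The constants.** Integrating $yw'=-(y-n)_+w$ against $1$ and $y$ gives
$$M_1=(n+1)M_0-\tfrac12n^2,\qquad M_2=(n+2)M_1-\tfrac16n^3 .$$
Therefore
$$\frac{(n+1)M_0}{M_1}=1+\theta,\qquad\frac{M_2}{(n+2)M_1}=\sigma^2. \tag{4}$$
Put $s=\sqrt n$. From $w(n+r)\ge e^{-r^2/(2n)}$ for $r\ge0$, we get $M_0\ge n+s$. The first recursion then gives $M_1\ge n+n^2/2$. Also $M_1\ge M_0^2/2$, because $0\le w\le1$. Thus
$$0<\theta\le\min\Big\{\frac n{n+2},\ \frac{s^2}{(s+1)^2}\Big\},\qquad 1-\frac\theta3\le\sigma^2\le1. \tag{5}$$
In particular $c_K/4\ge(1+\theta)(1-\theta/3)>1$. Expanding the definition,
$$\frac{c_K}{4}=\frac43-\frac{(n+2)(1-\theta)^2-2\theta(1+\theta)}{3(n+2)} .$$
The numerator decreases in $\theta$ on $[0,1]$. At $\theta=s^2/(s+1)^2$ it equals $(7s^2+8s+2)/(s+1)^4>0$. So $c_K<16/3$.

Finally, $M_1/n^2=\frac12+\int_1^\infty r(re^{1-r})^ndr\to\frac12$. Hence $\theta\to1$ and $c_K\to16/3$.

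**Step 2: The value at the candidate.** For a positive radial density $f(y)$, direct differentiation gives
$$\tfrac14W=(yf''+nf')\,I-f\,(\log f)''\,xx^\top. \tag{6}$$
The function $-f_\star'=y^{-n}w$ has logarithmic derivative $-\max(n/y,1)$, so it is log-convex. Hence $f_\star(y)=\int_0^\infty-f_\star'(y+r)\,dr$ is log-convex too.

Let $q$ be the density of $X$. Near $0$ we have $|\nabla q|=O(|x|^{3-K})$ and $|\nabla^2q|=O(|x|^{2-K})$. Since $f_\star'^2/f_\star\le f_\star''$, also $|\nabla q|^2/q=O(|x|^{2-K})$. The tail is Gaussian, so $q$ is admissible.

By (6) and log-convexity, the top eigenvalue of $W_q/4$ is, up to the normalizing constant of $q$,
$$yf_\star''+nf_\star'=-y^{1-n}w'\ge0 .$$
Integration by parts gives
$$\int f_\star y^n=\frac{M_1}{n+1},\qquad\int f_\star y^{n+1}=\frac{M_2}{n+2},\qquad\int(yf_\star''+nf_\star')y^n=M_0. \tag{7}$$
With (4), this yields $\operatorname{Cov}X=\sigma^2I$ and $\Phi(q)=4(1+\theta)$. So $\Phi(p^\star_K)=c_K$.

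After scaling, it remains to prove that $q$ uniquely minimizes $\Phi$ among centered admissible $p$ with $\int yp\le(n+1)\sigma^2$.

**Step 3: A certificate.** Take $\kappa=1$ and $V(y)=a-by$, where
$$a=2(1+\theta)=\frac{2(n+1)M_0}{M_1},\qquad b=\frac{1+\theta}{(n+1)\sigma^2}=\frac{(n+2)M_0}{M_2}.$$
For $y<n$, set
$$g=\frac{ay}{2(n+1)}-\frac{by^2}{3(n+2)},\qquad\alpha=0 .$$
For $y>n$, set
$$g=1,\qquad\alpha=\frac{H}{2yw},\qquad H(y)=\int_y^\infty(r-y)\,w(r)\Big(\frac nr-V(r)\Big)dr .$$
On each of the two intervals, these functions solve the adjoint equation
$$\big(y^n(yg)'\big)'-e^y\big(2\alpha y^{n+1}e^{-y}\big)''=Vy^n .$$
Integrating by parts on both sides of $y=n$ therefore gives
$$\int(\mathcal D\phi-V\phi)\,y^ndy=d_0\,\phi(n)+d_1\,\phi'(n), \tag{8}$$
where $d_0$ is a constant and $d_1=n^n\big[H(n)-n(1-g(n^-))\big]$.

Formula (8) also holds for $\phi=f_\star$ and for $\phi=yf_\star'=-y^{1-n}w$. Indeed, both are locally $C^{1,1}$ and decay exponentially. Near $0$ they satisfy $\phi,\phi'=O(y^{-n})$, so the boundary term $y^{n+1}g\phi'-y^n(yg)'\phi$ is $O(y)$.

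Both functions solve $y\phi''+n\phi'=0$ on $(0,n)$ and $\phi''+2\phi'+\phi=0$ on $(n,\infty)$. So for both, $\mathcal D\phi=y\phi''+n\phi'$ almost everywhere.

- For $\phi=f_\star$, (7) gives $\int(\mathcal D\phi)y^n=M_0$ and $\int V\phi\,y^n=2M_0-M_0=M_0$.
- For $\phi=yf_\star'$, we get $\int(\mathcal D\phi)y^n=-\int y^n\phi'=-nM_0$ and $\int V\phi\,y^n=-aM_1+bM_2=-nM_0$.

The left side of (8) thus vanishes for both. Their vectors $(\phi(n),\phi'(n))$ are nonzero multiples of $(1,-1)$ and $(n,1-n)$, which are linearly independent. Hence $d_0=d_1=0$. This proves (2), and also
$$H(n)=n\big(1-g(n^-)\big). \tag{9}$$

**Step 4: The certificate is feasible.** We show that $0<g<1$ on $(0,n)$ and $0<\alpha<1$ on $(n,\infty)$.

Put $z=n(1-\theta)>0$. On $(0,n)$,
$$g=\frac{1+\theta}{n+1}\,y\Big(1-\frac{y}{2n+6+z}\Big),$$
which is positive and increasing. At the endpoint,
$$1-g(n^-)=\frac{(z+1)(z+6)-4n}{(n+1)(2n+6+z)} .$$
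By (5), $z\ge s^2(2s+1)/(s+1)^2$. So $z+1>2s^2/(s+1)>2s-2$, and therefore $z+6>2(s+1)$. The product $(z+1)(z+6)$ then exceeds $4n$, and $g(n^-)<1$. By (9), $0<H(n)<n$.

Next, $V(n)=(1+\theta)\big(2-\frac{n}{(n+1)\sigma^2}\big)$. Using (5),
$$1\le(1+\theta)\Big(2-\frac3{3-\theta}\Big)\le V(n)\le(1+\theta)\frac{n+2}{n+1}\le2,\qquad0<b<\frac32 .$$
Let $\widetilde H=2yw-H$. For $y>n$,
$$\frac{yH''}{w}=by^2-ay+n,\qquad\frac{y\widetilde H''}{w}=2\big(y^2-2(n+1)y+n(n+1)\big)-(by^2-ay+n).$$
Both quadratics have positive leading coefficient. Their values at $n$ are $n(1-V(n))\le0$ and $n(V(n)-3)<0$.

So each of $H$ and $\widetilde H$ is concave on an initial interval, possibly empty, and strictly convex afterwards. Each tends to $0$ at infinity, so it is positive on its convex part. Each is positive at $n$, so it is positive on its concave part as well. Thus $0<H<2yw$, which means $0<\alpha<1$.

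**Step 5: Optimality and uniqueness.** By Step 4, $G\succeq0$ and $\operatorname{tr}G\le1$. Hence $(\lambda_{\max}W_p)_+\ge\operatorname{tr}(GW_p)$ pointwise. Lemma 3 gives
$$\tfrac14\Phi(p)\ge\int Vp\ge a-b(n+1)\sigma^2=1+\theta=\tfrac14\Phi(q).$$
If equality holds, then almost everywhere
$$G(\nabla p+px)=0\qquad\text{and}\qquad(\lambda_{\max}W_p)_+=\operatorname{tr}(GW_p).$$
Since $g>\alpha$, the first condition forces the tangential gradient of $p$ to vanish. So $p=f(y)$ with $f\in C^1(0,\infty)$. On $(n,\infty)$ we have $\alpha>0$, so it also gives $f'=-f$ there.

On $(0,n)$, let $\ell=4(yf''+nf')$ be the tangential eigenvalue of $W_p$. The second condition gives $g\ell\ge\max(\ell,0)$. As $0<g<1$, this forces $\ell=0$. The two differential equations and $C^1$ matching at $n$ show that $f$ is a multiple of $f_\star$. Hence $p=q$.

The upper bound on $\mathcal R_{L,B}(p_K^\star)$ is now Theorem 1(b). ∎

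### B.6 Proof of Theorem 3

Theorem 2 gives both upper bounds, so we prove the lower bounds.

**(a)** Take $B_j\to\infty$ and any centered $p_j\in\mathcal P_K$. Along a subsequence, $p_j$ converges weakly to a law $\nu$ with second moment at most $K$. For $\varepsilon>0$, $p_j*\gamma_\varepsilon$ then converges in $C^2_{\rm loc}$ to the positive admissible density $\nu*\gamma_\varepsilon$. For every $L$-Lipschitz $m\in C_c^\infty$, Lemma 2(a,c) gives
$$\liminf_j\big(\mathcal R_{L,B_j}(p_j)-B_j^2\big)\ge S(\nu*\gamma_\varepsilon,m).$$
By Lemma 2(b), the supremum of the right side is $L^2\Phi(\nu*\gamma_\varepsilon)$. By Theorem 2 and scaling, this is at least $L^2c_K/(1+\varepsilon)$. Let $\varepsilon\to0$.

**(b)** We build one task whose rotations are unfavorable for every density.

**Step 1: A profile.** Let $\psi(v)=\exp(2v/\sqrt3-v^2/2)$, so that $0<\psi\le e^{2/3}<2$. Its primitive $\Psi(v)=\int_0^v\psi$ is bounded. For $\xi\sim\mathcal N(0,1)$, put $a_i(t)=\mathbb E[\psi(\sqrt t\,\xi)^i]$. Explicitly,
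$$a_1=\frac{e^{2t/(3+3t)}}{\sqrt{1+t}},\qquad a_2=\frac{e^{8t/(3+6t)}}{\sqrt{1+2t}} .$$
It follows that
$$\log\frac{a_1^2}{a_2}=-\frac12\log\Big(1+\frac{t^2}{1+2t}\Big)-\frac{4t}{3(1+t)(1+2t)}\ge-\frac{4t}3 .$$

Let $\delta(t)=(1-2t/3)^2\zeta(t)$, where $\zeta$ is smooth, nonincreasing, equal to $1$ on $[0,3/2]$ and to $0$ on $[7/4,\infty)$. Then $\delta<e^{-4t/3}$ for $t>0$. On $(0,3/2]$ this follows from $1-r<e^{-r}$, and on $[3/2,7/4]$ from $1/36<e^{-7/3}$. Near $0$, $e^{-4t/3}-\delta=\frac49t^2+O(t^3)$.

Set $d=a_1^2-a_2\delta$. Then $d=O(t^2)$ at $0$, and $d\ge a_2(e^{-4t/3}-\delta)$. So $d/t^2$ is smooth and positive on $[0,\infty)$. Consequently
$$\lambda=\frac{\delta}{a_1+\sqrt d}$$
is smooth on $[0,\infty)$ and vanishes for $t\ge7/4$. It satisfies $\lambda(0)=1$ and $0\le\lambda\le e^{-4t/3}\sqrt{1+t}\le1$. It also solves $a_2\lambda^2-2a_1\lambda+\delta=0$. Therefore
$$|1-\lambda\psi|\le1,\qquad\mathbb E\big[(1-\lambda(t)\psi(\sqrt t\,\xi))^2\big]=1-\delta(t). \tag{10}$$

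The function $\Gamma(t)=t(1-\delta(t))$ satisfies
$$\Gamma'(t)/t\ge\tfrac43(2-t). \tag{11}$$
Equality holds for $t\le3/2$. Beyond $3/2$, the inequality holds because $t(1-2t/3)^2$ increases while $\zeta\le1$ is nonincreasing.

**Step 2: The task.** With $t=|x|^2/K$, define $m(x)=x_1-\lambda(t)\Psi(x_1)$. Then
$$\nabla m=(1-\lambda\psi)e_1-\frac{2\lambda'\Psi}{K}x,\qquad\Delta m=-\lambda\psi'-2\lambda'\Psi-\frac4K(\lambda'x_1\psi+t\lambda''\Psi).$$
Thus $\nabla m(0)=0$ and $|\nabla m|\le1+O(K^{-1/2})$. Also $|\Delta m|\le c_0$ for an absolute constant $c_0$.

Average $\nabla(m\circ O)\nabla(m\circ O)^\top$ over all orthogonal matrices $O$. The result is a field $G$ as in Appendix A, in which $g$ and $\alpha$ are the spherical means of $|\nabla m|^2$ and $(e\cdot\nabla m)^2$. Write $\Gamma_K=tg$ and $A_K=t\alpha$ as functions of $t$.

Choose $\kappa=n/y$. With $u=y^n\phi$, we have $y^{n+1}(\phi''+2\kappa\phi'+\kappa^2\phi)=yu''+nu/y$. Since $y=(n+1)t$, integration by parts gives (2) with
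$$V_K=\frac1{n+1}\Big(\Gamma_K''+\frac{n\Gamma_K'}{t}-2A_K''-\frac{2nA_K}{t^2}\Big),$$
where derivatives are taken in $t$.

**Step 3: The limit.** For $t\ge2$ we have $m=x_1$, so $\Gamma_K=t$ and $A_K=t/K$. There $V_K\ge0\ge\frac43(2-t)$.

For $t\le2$, let $\xi_K$ be the first coordinate of a uniform point on the sphere of radius $\sqrt K$. The formula for $\nabla m$ gives
$$\Gamma_K=t\,\mathbb E\big[(1-\lambda\psi(\sqrt t\,\xi_K))^2\big]+\frac{\mathbb EF_1(t,\sqrt t\,\xi_K)}K,\qquad A_K=\frac{\mathbb EF_2(t,\sqrt t\,\xi_K)}K .$$
Here $F_1(t,v)$ and $F_2(t,v)$ are smooth and independent of $K$, and all their derivatives grow at most polynomially in $v$.

Since $\xi_K$ is symmetric, each integrand may be replaced by its even part in $v$. That part is a smooth function of $(t,v^2)$ with polynomially bounded derivatives, because $v^{-1}\partial_v$ preserves the class of even smooth functions with such derivatives. The variables $\xi_K$ converge in law to $\xi$, and each of their moments is bounded in $K$. The three expectations are thus bounded in $C^3[0,2]$ and converge pointwise.

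By (10), $\Gamma_K\to\Gamma$ and $A_K\to0$ in $C^2[0,2]$. Since $\nabla m(0)=0$, these functions and their first derivatives vanish at $0$. Hence $V_K\to\Gamma'/t$ uniformly on $(0,2]$. With (11), we obtain $V_K\ge\frac43(2-t)-o(1)$ uniformly over $t>0$.

A centered $p\in\mathcal P_K$ has $\int tp\le1$. Lemmas 1 and 3 give, uniformly in $p$,
$$\sup_OS(p,m\circ O)\ge4\int V_K\,p\ge\tfrac{16}3-o(1).$$
If $B\ge c_0L$, the tasks $L(m\circ O)/\max(1,\|\nabla m\|_\infty)$ lie in $\mathcal M(L,B)$. Lemma 2(a) completes the proof. ∎

### B.7 Proof of Theorem 4

In this proof, $\|\cdot\|$ is the norm of $L^2(\gamma)$ and all implicit constants are absolute.

**Lower bound.** Write $x=(v,x')\in\mathbb R\times\mathbb R^{K-1}$ and $t=|x'|^2/(K-1)$. Let $k$ be the largest integer with $16^k\le(K-1)/4$, and take $K$ large enough that $k\ge1$. Fix $\rho\in C_c^\infty(-4,4)$ with $\rho(s)=e^{s/2}$ on $[-1,1]$. Put $s_j=4^j(t-1)$ and
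$$u=\sum_{j=\lceil k/2\rceil}^{k}4^{-j}\rho(s_j)\cos(2^jv).$$
On the support of $u$ we have $t\le2$. Moreover,
$$\Delta u=u_{vv}+2u_t+\frac{4t}{K-1}u_{tt},\qquad u_{vv}+2u_t=\sum_j(2\rho'-\rho)(s_j)\cos(2^jv).$$
A term of the last sum is nonzero only if $1<|s_j|<4$, which holds for at most one $j$. Also $u_{tt}=O(4^k)=O(\sqrt K)$. So $|\Delta u|\le C_1$ for an absolute constant $C_1$.

Next, $u_v=O(2^{-k/2})$ and $u_t=O(k)$. Hence $|\nabla u|=O(2^{-k/2}+k/\sqrt K)\to0$. Thus $Bu/C_1\in\mathcal M(L,B)$ for $K\ge K_0(B/L)$.

The bias integrand is $\Delta u-2x\cdot\nabla u=\Delta u-2vu_v-4tu_t$. Its first two terms have norm $O(1)$.

Under $\gamma$, $t$ is independent of $v$, with mean $1$ and variance $2/(K-1)$. By Chebyshev's inequality, $|t-1|\le4^{-k}$ has probability at least $1/2$. On that event $t\ge3/4$, all $|s_j|\le1$, and
$$u_t=\tfrac12\sum_je^{s_j/2}\cos(2^jv).$$
We have $\mathbb E\cos(av)\cos(bv)=\frac12(e^{-(a-b)^2/2}+e^{-(a+b)^2/2})$. This is always positive, and it is at least $1/2$ when $a=b$. So $\mathbb E[u_t^2\mid t]\ge k/(16e)$ on the event. Therefore $Q(\gamma,u)\ge c'k$ for large $K$, with $c'>0$ absolute. Since $k\asymp\log K$, the lower bound follows.

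**Upper bound.** Let $P_sf=f*\gamma_s$. Let $\mathsf N=x\cdot\nabla-\Delta$, which has eigenvalue $j$ on Hermite polynomials of degree $j$. We use two standard consequences of the Hermite expansion, with Hilbert–Schmidt norms on tensors:
$$\|\nabla^if\|^2=\langle f,\mathsf N(\mathsf N-1)\cdots(\mathsf N-i+1)f\rangle,\qquad\sum_{i\ge0}\frac{s^i}{i!}|\nabla^iP_sf|^2=P_s(f^2). \tag{12}$$
The first is applied to smooth functions with bounded derivatives. The second holds pointwise for bounded $f$.

Fix $m\in\mathcal M(L,B)$ and put $b_s=P_s\Delta m$, so that $\partial_sP_sm=b_s/2$. For $0<s\le1$, (12) gives $|\nabla b_s|\le Bs^{-1/2}$, and hence $\|\mathsf N^{1/2}b_s\|\le Bs^{-1/2}$. It also gives
$$\|\mathsf N^{3/2}b_s\|^2=\|\nabla^3b_s\|^2+3\|\nabla^2b_s\|^2+\|\nabla b_s\|^2\le6B^2s^{-3}.$$
For $s\le r\le1$, it follows that
$$\langle\mathsf Nb_s,\mathsf Nb_r\rangle=\langle\mathsf N^{1/2}b_s,\mathsf N^{3/2}b_r\rangle\le\sqrt6\,B^2s^{-1/2}r^{-3/2}.$$
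With $\varepsilon=K^{-1/2}$, integration yields
$$\Big\|\int_\varepsilon^1\mathsf Nb_s\,ds\Big\|^2\le4\sqrt6\,B^2\log(1/\varepsilon)\le5B^2\log K .$$
Applying the second identity in (12) to each partial derivative of $m$ gives
$$\|\mathsf NP_1m\|^2=\|\nabla^2P_1m\|^2+\|\nabla P_1m\|^2\le L^2 .$$
Now $Q(\gamma,f)^{1/2}=\|\Delta f+2\mathsf Nf\|$ and $P_\varepsilon m=P_1m-\frac12\int_\varepsilon^1b_s\,ds$. Therefore
$$Q(\gamma,P_\varepsilon m)^{1/2}\le B+2L+B\sqrt{5\log K}.$$
The remainder $m-P_\varepsilon m=-\frac12\int_0^\varepsilon b_s\,ds$ lies in $\mathcal M(B\sqrt\varepsilon,2B)$. By Theorem 1(b) and (1),
$$Q(\gamma,m-P_\varepsilon m)\le4B^2+B^2\varepsilon(4+\sqrt{2K})\le10B^2 .$$
The triangle inequality and $1+\sqrt{10}<5$ finish the proof. ∎

### B.8 Proof of Proposition 1

By scaling, we may take the unit sphere. The population predictor is the average over a spherical cap. For each smooth $m$, its bias is therefore $C_Kh^2\Delta_{\mathbb S}m+o(h^2)$ uniformly on the sphere, where $C_K>0$ and $\Delta_{\mathbb S}$ is the spherical Laplacian. It suffices to find smooth functions with uniformly bounded $\nabla m$ and $\Delta m$ for which $\|\Delta_{\mathbb S}m\|_{L^2(\mathbb S)}$ is unbounded.

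Let $r=|x|$ and let $\vartheta$ be the angle between $x$ and $e_1$. Fix a nonzero $\eta\in C_c^\infty(0,\pi)$, and $\rho\in C_c^\infty(-2,2)$ with $\rho(s)=e^s$ on $[-1,1]$. With $s_j=2^j(r-1)$, set
$$m=\eta(\vartheta)\sum_{j=2}^k4^{-j}\rho(s_j)\cos(2^j\vartheta).$$
The $j$-th term has gradient $O(2^{-j})$, and $r=1+O(2^{-j})$ on its support. Its Laplacian is thus
$$\eta(\vartheta)\,(\rho''-\rho)(s_j)\cos(2^j\vartheta)+O(2^{-j}).$$
The main parts are supported on the disjoint sets $1<|s_j|<2$. So $\nabla m$ and $\Delta m$ are bounded uniformly in $k$.

On the sphere, $\Delta_{\mathbb S}m=-\eta(\vartheta)\sum_{j=2}^k\cos(2^j\vartheta)+O(1)$. The Fourier coefficients of $\eta^2\sin^{K-2}\vartheta$ decay faster than any power. Hence the cross terms in the squared norm of this sum total $O(1)$, while the diagonal terms total a positive multiple of $k$ plus $O(1)$. Letting $k\to\infty$ proves the claim. ∎
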